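\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathsf{W}}

\title{Root-$N$ Calibrated Bayesian Inference for Hidden Potts Models\\ Across Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian methods that avoid an intractable normalizing constant through local probability ratios need the discrete variables to be observed. In the hidden Potts model they are not: the data are one noisy image of a dependent field. We show that the identities behind the discrete Fisher divergence survive the noise in an exact local form, and that they determine the noise itself. Used in Bayesian exponentially tilted empirical likelihood, they give a posterior that needs no normalizing constant, no simulation of the hidden field and no learning rate. Consider a Potts model on $\mathbb{Z}^d$ with a known number of classes and a nonzero interaction, observed through conditionally independent noise whose class distributions are unknown but linearly independent. We prove a Bernstein--von Mises theorem and asymptotically exact coverage from a single image. No mixing condition is imposed, so critical points, phase coexistence and arbitrary boundary conditions are included. Under the same conditions, a closed-form linear-time estimator has rate $N^{-1/2}$ on a cube of $N$ pixels. For regular parametric noise and compact parameter sets, we deduce that the maximum likelihood estimator and the ordinary posterior converge at rate $(\log N/N)^{1/2}$. The results extend to finite-range Gibbs fields whose interaction at one extreme offset is nonsingular.
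\end{abstract}

\section{Introduction}

A Markov random field gives an unnormalized mass $q(\mathbf{x};\theta)$ to each labelling $\mathbf{x}$ of a set of sites. In image analysis and disease mapping the labels are usually hidden, and each site carries a measurement whose distribution depends on its label \citep{geman1984,green2002}. The hidden Potts model is the standard example. Its likelihood contains two intractable sums, one for the normalizing constant and one over the labels. Typically there is a single image, and the family of noise distributions is chosen for convenience. The field may also be at or beyond a phase transition, where spatial averages can have non-Gaussian fluctuations or random limits.

\paragraph{Related literature.}
Likelihood-based computation for such models relies on simulation \citep{younes1989,everitt2012,haran2026}. \citet{matsubara2024} avoid simulation by using the discrete Fisher divergence (DFD) as a loss, which requires a learning rate. \citet{wang2026} remove the learning rate by placing the DFD estimating equations in Bayesian exponentially tilted empirical likelihood (BETEL; \citealp{schennach2005,chib2018}). Their method, DFD-BETEL, is calibrated for independent and fully observed configurations, and they name dependent data as an open direction. For one fully observed field, the coding method \citep{besag1974} and conditional centering \citep{comets1998} give limit theorems without mixing, and \citet{kaiser2012} develop a blockwise empirical likelihood. These tools use the local conditional distributions of the data. A noisy field is in general not Markov, and it can fail to be Gibbsian at all \citep{vanenter2002}.

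Less is known about hidden fields. \citet{comets1992} prove consistency of maximum likelihood in the presence of phase transitions, without a rate. \citet{frigessi1990} construct moment estimators for the planar Ising model with symmetric binary noise. Local estimating equations are corrected for degraded data by \citet{almeida1993} for continuous spins, and by \citet{goel2019} for Ising models with known flip probabilities. In one dimension, nonparametric noise distributions are identifiable \citep{allman2009,gassiat2016} and a semiparametric Bernstein--von Mises (BvM) theorem is available \citep{moss2024}, but there is no phase transition. This leaves a basic question. Does a single image support calibrated inference at the parametric rate when the noise is unknown and nothing is assumed about mixing?

\paragraph{Contributions.}
We answer this question for translation-invariant finite-range lattice models with a known number of classes and conditionally independent noise, under two nonsingularity conditions. For the Potts model these can be met whenever the interaction is nonzero and the class distributions are linearly independent. We construct a posterior, \emph{hidden DFD-BETEL} (HDFD-BETEL), and prove a BvM theorem with exact limiting coverage, uniformly over boundary conditions (Theorem~\ref{thm:bvm}). We give a closed-form estimator with finite-sample root-$N$ bounds (Theorem~\ref{thm:rate}). For regular parametric noise we deduce a rate for ordinary likelihood inference (Corollary~\ref{cor:mle}). We know of no published root-$N$ or coverage guarantee for general hidden Potts models that includes critical points and phase coexistence.

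The main step is a unique continuation property of Markov fields. It makes the sites at distance two from a pixel a full-rank instrument for the labels of its neighbors, in every phase. Its proof uses the zero forcing rule of \citet{aim2008}. The diagonalization that follows it adapts the spectral methods of \citet{hu2008} and \citet{hsu2012}.

\section{Methodology}

\paragraph{Problem Formulation.}
Let $S\subset\mathbb{Z}^d\setminus\{0\}$ be finite, nonempty and symmetric. Two sites are neighbors if their difference lies in $S$, and a clique is a set of pairwise neighbors. On a finite set $\Lambda\subset\mathbb{Z}^d$ of $N$ sites, the labels $x_j\in[K]=\{1,\dots,K\}$, with $K\ge2$, have distribution
\begin{equation}\label{eq:model}
p(\mathbf{x};\theta)\propto b(\mathbf{x})\,q(\mathbf{x};\theta),\qquad
q(\mathbf{x};\theta)=\exp\Big\{\theta^\top\sum_{\text{cliques }A\subseteq\Lambda}U_A(x_A)\Big\},\qquad\theta\in\R^{p_0}.
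\end{equation}
The potentials $U_A$ are known and translation invariant. The factor $b\ge0$ is unknown, not identically zero, and depends only on sites $j$ with $j+S\not\subseteq\Lambda$. This covers free, fixed and periodic boundaries, and the restriction to $\Lambda$ of any infinite-volume Gibbs measure. At any other site $j$, the conditional probability of label $a$ given the remaining labels is a known positive function $\kappa_\theta(a\mid x_{j+S})$.

Given the labels, the observations $y_j$ are independent with $y_j\sim F_{x_j}$. The distributions $F_1,\dots,F_K$ are unknown. We apply a fixed, possibly randomized, rule to each $y_j$ separately and obtain a provisional class $z_j\in[K]$. Thresholding is an example. The rule need not be accurate. Its unknown \emph{confusion matrix} is
\[
M(z,a)=\Prob(z_j=z\mid x_j=a).
\]
Let $\mathcal{M}$ be the set of invertible column-stochastic matrices with positive entries and strictly decreasing first row. The ordering fixes the names of the classes. The parameter is $\omega=(\theta,M)\in\Omega=\R^{p_0}\times\mathcal{M}$. We regard $\Omega$ as an open subset of $\R^p$, where $p=p_0+K(K-1)$, and write $\omega^*$ for the true value.

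\paragraph{Discrete Fisher Identities under Noise.}
Define the star $\bar S=S\cup\{0\}$, the window $B=\bar S+\bar S$ and the ring $R=B\setminus\bar S$. For $a\in\{2,\dots,K\}$ and $u\in[K]^{B\setminus\{0\}}$, put
\begin{equation}\label{eq:psi}
\psi_{a,u}(x_B,\theta)=\one\{x_{B\setminus\{0\}}=u\}
\left[\one\{x_0=a\}\frac{\kappa_\theta(a-1\mid x_S)}{\kappa_\theta(a\mid x_S)}-\one\{x_0=a-1\}\right].
\end{equation}
The ratio in \eqref{eq:psi} is the ratio of neighboring unnormalized masses used by DFD. These $k=(K-1)K^{|B|-1}$ functions form a basis for the functions of $x_B$ that have mean zero given $x_{B\setminus\{0\}}$. In particular, the contribution of one site to the DFD estimating function is a linear combination of them. Collect them in a vector $\psi$ and invert the noise at each site:
\begin{equation}\label{eq:g0}
\g^\circ(z_B,\omega)=\sum_{x_B}\Big\{\prod_{j\in B}M^{-1}(x_j,z_j)\Big\}\psi(x_B,\theta).
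\end{equation}
Conditional independence of the noise gives
\begin{equation}\label{eq:unbiased}
\E\{\g^\circ(z_B,\omega^*)\mid\mathbf{x}\}=\psi(x_B,\theta^*).
\end{equation}
Thus $\g^\circ$ is observable, and at $\omega^*$ it has mean zero given all labels other than $x_0$.

For illustration, take the zero-field Ising model on $\mathbb{Z}^2$ with spins $\pm1$ and coupling $\beta$, where each spin is flipped with probability $(1-\rho)/2$. Let $t=\tanh\beta$ and $\tau=t/\rho$, and let $e_m$ be the $m$th elementary symmetric polynomial in the four neighboring values of $z$. For $j\in R$, inverting the noise in the centered function $x_jx_0\prod_{i\in S}(1-tx_0x_i)$ gives
\[
\E\big[z_j\{z_0(1+\tau^2e_2+\tau^4e_4)-t(e_1+\tau^2e_3)\}\big]=0
\]
for every $\beta$ and every boundary condition.

\subsection{HDFD-BETEL}

Fix a finite block $Q\subset\mathbb{Z}^d$ containing $0$, and let $T=Q+B$. Choose offsets $o_1,\dots,o_n$ such that the sets $o_i+T+\bar S$ are disjoint subsets of $\Lambda$. We call $o_i+T$ the $i$th \emph{tile} and write $\mathbf{z}_i\in[K]^T$ for its pattern of provisional classes. On a cube we take $n$ of order $N$. The moment function is
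\[
\g(\mathbf{z},\omega)=|Q|^{-1}\sum_{j\in Q}\g^\circ(z_{j+B},\omega).
\]
Our results hold for every fixed $Q$, including $Q=\{0\}$. A larger cubical block uses a larger fraction of the pixels as window centers.

Suppose that the origin is interior to the convex hull of the vectors $\g(\mathbf{z}_i,\omega)$. The exponentially tilted weights, normalized to sum to one, are
\[
w_i(\omega)\propto\exp\{\widehat\lambda(\omega)^\top\g(\mathbf{z}_i,\omega)\},\qquad
\widehat\lambda(\omega)=\operatorname*{arg\,min}_{\lambda\in\R^k}\sum_{i=1}^n\exp\{\lambda^\top\g(\mathbf{z}_i,\omega)\}.
\]
Set $L(\omega)=\prod_iw_i(\omega)$ in this case and $L(\omega)=0$ otherwise. The HDFD-BETEL posterior is
\begin{equation}\label{eq:post}
\pi(\omega\mid\mathbf{z}_{1:n})\propto\pi(\omega)L(\omega),
\end{equation}
and we define it to be the prior if the right side integrates to zero. It depends on the image only through the counts of tile patterns. Once these are tabulated, the tilting problem has size bounded independently of $N$.

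\section{Theoretical Properties}

Let $\F$ be the $\sigma$-field generated by the labels outside the tiles. Let $P_i$ be the distribution of $\mathbf{z}_i$ given $\F$, and put $\bar P=n^{-1}\sum_iP_i$. Writing $Pf$ for $\sum_zP(z)f(z)$, define
\[
\Delta_n=\bar P\{\g(\cdot,\omega^*)\g(\cdot,\omega^*)^\top\},\qquad
\Gamma_n=\bar P\{\partial\g(\cdot,\omega^*)/\partial\omega^\top\},\qquad
\Sigma_n=(\Gamma_n^\top\Delta_n^{-1}\Gamma_n)^{-1}.
\]
These matrices are random, and we do not require them to converge. Order $\mathbb{Z}^d$ lexicographically and let $s$ be the largest element of $S$.

\begin{assumption}[Minimal parametrization]\label{a:min}
The map $\theta\mapsto\kappa_\theta$ is one-to-one.
\end{assumption}

\begin{assumption}[Nonsingular interaction]\label{a:int}
For every $x_{S\setminus\{s\}}$, the $K\times K$ matrix with $(a,v)$ entry $\kappa_{\theta^*}(a\mid x_s=v,\,x_{S\setminus\{s\}})$ is invertible.
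\end{assumption}

\begin{assumption}[Nonsingular noise]\label{a:noise}
The true confusion matrix $M^*$ belongs to $\mathcal{M}$.
\end{assumption}

\begin{assumption}[Prior]\label{a:prior}
The prior has a continuous and positive probability density on $\Omega$.
\end{assumption}

Throughout, $\Omega_0$ is any compact set of true values that satisfy Assumptions~\ref{a:int} and~\ref{a:noise}. It serves only to express uniformity, and the procedures do not use it. The prior may charge parameters at which Assumption~\ref{a:int} fails. Global separation of the log-ETEL function, which is assumed by \citet{chib2018} and \citet{wang2026}, is proved here.

\begin{theorem}[Bernstein--von Mises theorem for HDFD-BETEL]\label{thm:bvm}
Suppose that the labels follow \eqref{eq:model}, the noise is conditionally independent, and Assumptions~\ref{a:min}--\ref{a:prior} hold. Let $n\to\infty$ along any sequence of domains, tilings, boundary factors, noise distributions and true values $\omega^*\in\Omega_0$. Let $\widehat\omega_n$ be the coordinatewise posterior median. The eigenvalues of $\Sigma_n$ lie in a fixed compact subset of $(0,\infty)$, and the following hold.
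\begin{enumerate}
\item[(a)] With the supremum over Borel sets $E\subseteq\R^p$, and $\mathcal{N}(E;0,\Sigma_n)$ denoting the Gaussian probability of $E$,
\[
\sup_E\big|\pi\{\sqrt n(\omega-\widehat\omega_n)\in E\mid\mathbf{z}_{1:n}\}-\mathcal{N}(E;0,\Sigma_n)\big|\overset{p}{\longrightarrow}0.
\]
\item[(b)] $\Sigma_n^{-1/2}\sqrt n(\widehat\omega_n-\omega^*)\overset{d}{\longrightarrow}\mathcal{N}(0,I_p)$.
\item[(c)] If $\chi:\Omega\to\R$ is continuously differentiable with nonzero gradient on $\Omega_0$, then the equal-tailed $(1-\alpha)$ credible interval for $\chi(\omega)$ contains $\chi(\omega^*)$ with probability tending to $1-\alpha$.
\end{enumerate}
\end{theorem}

Given the labels between the tiles, the tiles are independent, and each has a moment function with mean exactly zero. Long-range dependence therefore affects the limit only through $\Gamma_n$ and $\Delta_n$. The empirical likelihood adapts to these matrices, although the conditioning labels are never observed.

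The next result is nonasymptotic and includes the noise distributions.

\begin{theorem}[Closed-form estimation]\label{thm:rate}
In the same model, under Assumptions~\ref{a:min}--\ref{a:noise}, there is an estimator $\widetilde\omega_n$, computed by one pass over the tiles and a fixed number of matrix operations of fixed size, such that
\[
\Prob\big(\|\widetilde\omega_n-\omega^*\|>t/\sqrt n\big)\le Ce^{-ct^2},\qquad0<t\le\sqrt n,\quad\omega^*\in\Omega_0.
\]
If the observations are real, there are estimators $\widetilde F_a$ for which $\max_a\sup_y|\widetilde F_a(y)-F_a(y)|$ obeys the same bound. The constants $c,C>0$ depend only on $K$, $S$, $Q$, the potentials and $\Omega_0$.
\end{theorem}

\paragraph{Comparison with DFD-BETEL and Standard Bayes.}
Applying DFD directly to the provisional classes changes the target. Consider a stationary zero-field Ising chain, with $t$ and $\rho$ as above. The probabilities that both neighbors agree with $z_0$, or both disagree with it, are $p_\pm=(1\pm2\rho^2t+\rho^2t^2)/4$. The population DFD equation reduces to $e^{4\beta^\dagger}=p_+/p_-$. For $\beta=1$ and a flip probability of $0.1$, this gives $\beta^\dagger\approx0.44$. Intervals that shrink around this pseudo-true value eventually miss the interaction. Theorem~\ref{thm:bvm} covers $\beta$ itself without knowledge of the flip probability.

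Standard Bayesian inference targets the right parameter when its noise family is correct. Theorem~\ref{thm:rate} supplies the tests needed to obtain a rate for it.

\begin{corollary}[Rate of likelihood inference]\label{cor:mle}
Let $\Lambda$ be a cube, let $b\equiv1$, and let the observations be real with positive densities $f_{a,\phi}$. Let $\eta=(\theta,\phi)$ range over a compact set $\mathcal{H}\subset\R^{p_1}$ on which Assumptions~\ref{a:min}--\ref{a:noise} hold for one fixed classification rule. Suppose that on $\mathcal{H}$, for some $c>0$,
\[
\max_a\|F_{a,\phi}-F_{a,\phi'}\|_\infty\ge c\|\phi-\phi'\|,\qquad
|\log f_{a,\phi}(y)-\log f_{a,\phi'}(y)|\le V(y)\|\phi-\phi'\|,
\]
where $\sup_{a,\phi}\int V\,dF_{a,\phi}<\infty$. Then there is a constant $C_1$ such that, with probability tending to one, every maximum likelihood estimator is within $C_1(\log N/N)^{1/2}$ of the true value $\eta^*\in\mathcal{H}$. If $\eta^*$ is an interior point and the prior density is continuous and positive, the ordinary posterior probability of this ball tends to one in probability.
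\end{corollary}

\section{Examples}

\subsection{Potts Model}

Let
\[
q(\mathbf{x};\theta)=\exp\Big\{\sum_j\alpha_{x_j}+\beta\sum_{\{i,j\}:\,i-j\in S}\one\{x_i=x_j\}\Big\},\qquad\alpha_K=0,
\]
with $\theta=(\alpha_1,\dots,\alpha_{K-1},\beta)$. The conditional log odds determine $\theta$, so Assumption~\ref{a:min} holds. Up to positive diagonal factors, the matrix in Assumption~\ref{a:int} has entries $e^{\beta\one\{a=v\}}$. This matrix has eigenvalues $e^\beta-1$ and $e^\beta-1+K$. Assumption~\ref{a:int} therefore holds exactly when $\beta^*\ne0$, for every $d$, $K$ and $S$. The exception is needed: at $\beta^*=0$ the data are independent draws from a mixture, whose components are not identifiable nonparametrically.

The rate $N^{-1/2}$ cannot be improved uniformly over an interval of values of $\beta$, even if the labels are observed. To see this, take $b\equiv1$. The expected number of agreeing edges increases with $\beta$ and is at most $|S|N$. Along a grid of step $\delta$ in the interval, one of its increments is therefore $O(N\delta)$. The symmetrized Kullback--Leibler divergence across that step is $\delta$ times the increment, which is $O(N\delta^2)$. For $\delta$ a small multiple of $N^{-1/2}$, the two distributions are within $1/2$ in total variation.

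One can guard against misspecification of the Potts interaction by adding further clique potentials to \eqref{eq:model}. The determinants in Assumption~\ref{a:int} are analytic in $\theta$ and nonzero at a Potts point with $\beta\ne0$. In any such enlargement the assumption thus holds outside a Lebesgue null set.

\subsection{Gaussian and Nonparametric Noise}

Let $F_a=\mathcal{N}(m_a,\sigma^2)$ with $m_1<\dots<m_K$, and classify by any $K-1$ distinct thresholds. If a combination of the $F_a$ gives mass zero to all $K$ intervals, its density has at least $K$ zeros. A nonzero combination of $K$ real exponentials has at most $K-1$ zeros, so $M$ is invertible. Its entries are positive and its first row is decreasing. Hence Assumption~\ref{a:noise} holds for every choice of thresholds.

In general, linear independence is enough. Let $E_1,E_2,\dots$ be a countable algebra that generates the $\sigma$-field of the observation space. Draw probability vectors $r_l,r_l'$, for $l\ge1$, independently and uniformly from the simplex in $\R^K$, once for the whole image. At each pixel, choose $l$ with probability $2^{-l}$. Then draw $z_j$ from $r_l$ if $y_j\in E_l$, and from $r_l'$ otherwise.

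\begin{corollary}[Hidden Potts model with unknown noise]\label{cor:potts}
Consider the Potts model with $\beta^*\ne0$ and conditionally independent noise with linearly independent $F_1,\dots,F_K$. For almost every draw of this rule, Assumptions~\ref{a:min}--\ref{a:noise} hold after the classes are renamed. Hence Theorem~\ref{thm:rate} applies, and so does Theorem~\ref{thm:bvm} for any prior satisfying Assumption~\ref{a:prior}.
\end{corollary}

\section{Conclusion}

Under two nonsingularity conditions, one noisy image of a lattice Markov field supports calibrated Bayesian inference at the parametric rate, whatever its phase or boundary condition. The construction needs neither a normalizing constant nor a parametric noise family.

The results have limits. The number of classes and the neighborhood are known, the hidden field belongs to the family \eqref{eq:model}, and the noise is conditionally independent. We do not claim efficiency, and we report no simulations. The constants can be large, and so can the number of moments: for four neighbors in the plane, $k=(K-1)K^{12}$. The full collection guarantees identification in every phase. Finding small collections with the same guarantee, and determining when larger windows attain the efficiency bound, are natural next problems.

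\clearpage
\appendix
\counterwithin{lemma}{section}
\section*{Supplementary Materials}

\section{Theoretical Results and Proofs}

Constants $c,C>0$ may change from line to line. They never depend on $n$, $\Lambda$, $b$ or the labels outside the tiles. For a set of sites $A$, write $M_A$ for the Kronecker power of $M$ indexed by $A$. We abbreviate $P\{\g(\cdot,\omega)\}$ to $P\g(\omega)$, also for signed vectors $P$.

\subsection{Conditional Structure of the Tiles}

Let $\widehat P$ be the empirical distribution of $\mathbf{z}_1,\dots,\mathbf{z}_n$, and put $\zeta_n=\sqrt n\|\widehat P-\bar P\|_1$. For a vector $P$ on $[K]^T$, let $\W P$ be the average over $j\in Q$ of its marginals on $j+B$, viewed as a vector on $[K]^B$. Then $\W$ is an $\ell_1$ contraction and $P\g(\omega)=(\W P)\g^\circ(\omega)$.

Let $\gamma_\theta(x_{\bar S}\mid x_R)$ be the conditional distribution of the labels on the star given all other labels. For $c_0>0$, let $\mathcal{P}_0$ be the compact set of pairs $(\omega,P)$ such that $\omega=(\theta,M)\in\Omega_0$ and
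\[
P=M_B\,\mu,\qquad\mu(x_B)=\gamma_\theta(x_{\bar S}\mid x_R)\,\mu_R(x_R),
\]
for some probability vector $\mu_R$ with all entries at least $c_0$.

\begin{lemma}\label{lem:tiles}
Let $\omega^*\in\Omega_0$ and let $c_0$ be a sufficiently small constant. Conditionally on $\F$:
\begin{enumerate}
\item[(i)] the tiles are independent, $P_i\g(\omega^*)=0$ and $\min_{\mathbf{z}}P_i(\mathbf{z})\ge c$;
\item[(ii)] $(\omega^*,\W\bar P)\in\mathcal{P}_0$;
\item[(iii)] $\Prob(\zeta_n>t\mid\F)\le Ce^{-ct^2}$ for all $t>0$;
\item[(iv)] $cI\preceq\Delta_n\preceq CI$.
\end{enumerate}
\end{lemma}

\begin{proof}
No clique meets two tiles, and $b$ involves no site of a tile. The conditional distribution therefore factorizes over tiles. Each factor contains a bounded number of bounded potentials, so every labelling of a tile has conditional probability at least $c_0$. The row sums of $M^*$ are bounded below on $\Omega_0$, which gives the lower bound on $P_i$. The mean is zero by \eqref{eq:unbiased}. This proves (i).

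Each window $o_i+j+B$ with $j\in Q$ lies in a tile. The conditional distribution of its labels has the form $\gamma_{\theta^*}\mu_R$ with $\mu_R\ge c_0$, and averaging preserves this form. This proves (ii). Part (iii) is Hoeffding's inequality applied to each of the finitely many patterns.

For (iv), let $\lambda\ne0$ and $f=\lambda^\top\g^\circ(\cdot,\omega^*)$. The functions \eqref{eq:psi} are linearly independent and the transformation \eqref{eq:g0} is invertible, so $f\ne0$. Since $f$ has mean zero, it is not constant. Let $j_1$ be the largest site on which $f$ depends, and let $j_2$ be the largest element of $Q$. Exactly one term of $\sum_{j\in Q}f(z_{j+B})$ depends on $z_{j_1+j_2}$, so this sum is not identically zero. Hence $\sum_{\mathbf{z}}\g(\mathbf{z},\omega^*)\g(\mathbf{z},\omega^*)^\top$ is positive definite, uniformly on the compact set $\Omega_0$. Now use the lower bound in (i) and the boundedness of $\g$.
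\end{proof}

\subsection{Unique Continuation and Stable Identification}

\begin{lemma}[Unique continuation]\label{lem:uc}
Let $\theta$ satisfy Assumption~\ref{a:int}. If $f:[K]^S\to\R$ satisfies $\sum_{x_{\bar S}}\gamma_\theta(x_{\bar S}\mid x_R)f(x_S)=0$ for every $x_R$, then $f=0$.
\end{lemma}

\begin{proof}
Up to positive diagonal factors on both sides, the matrix in Assumption~\ref{a:int} is $\exp\{\theta^\top\sum_{A\supseteq\{0,s\}}U_A(x_A)\}$, viewed as a matrix in $(x_0,x_s)$. Translating and transposing shows that the assumption also holds with $-s$ in place of $s$.

Work under \eqref{eq:model} on the domain $B+\bar S$ with $b\equiv1$, so that every configuration has positive probability. Call a set $D$ with $0\in D\subseteq\bar S$ \emph{null} if $\E\{f(x_S)\mid x_{D^c}\}=0$. By hypothesis $\bar S$ is null. We remove its nonzero sites one at a time.

Let $D$ be null, and suppose that its largest element $j$ is positive. Put $i=j+s$ and $D'=D\setminus\{j\}$. Since $i>s$, we have $i\in R$. Every neighbor of $i$ is at least $i-s=j$, so $j$ is the only neighbor of $i$ in $D$. Let $f'=\E(f\mid x_{(D')^c})$. This function does not depend on $x_i$, because $f$ does not and $i$ has no neighbor in $D'$.

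Fix the labels $u$ on $D^c\setminus\{i\}$. Together with $x_j$, they include all neighbors of $i$. Since $D$ is null, for every $a\in[K]$,
\[
0=\E\big[f\,\one\{x_i=a\}\mid u\big]
=\sum_{v\in[K]}\Prob(x_i=a\mid x_j=v,u)\,\Prob(x_j=v\mid u)\,f'(v,u).
\]
The first factor is $\kappa_\theta$ at site $i$, viewed as a matrix in $a$ and the label at offset $-s$. It is invertible. The second factor is positive. Hence $f'=0$, and $D'$ is null.

If the smallest element $j$ of $D$ is negative, the same argument applies with $i=j-s$. Repeating these steps shows that $\{0\}$ is null. As $f$ does not depend on $x_0$, this means that $f=0$.
\end{proof}

We now construct a map from window distributions to parameters. For a signed vector $P$ on $[K]^B$, let $P^{[a]}$ be the matrix with entries $P(z_0=a,z_S,z_R)$, with rows indexed by $z_S$ and columns by $z_R$. Put $P^\bullet=\sum_aP^{[a]}$ and $S'=S\setminus\{s\}$. Define $\Psi(P)$ by four steps.
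\begin{enumerate}
\item Compute $O_a=P^{[a]}(P^\bullet)^\top\{P^\bullet(P^\bullet)^\top\}^{-1}$ for each $a\in[K]$.
\item Fix $a$ and the $S'$-coordinates of the row and column indices of $O_a$. This leaves a $K\times K$ block. List all $J=K^{2|S|-1}$ such blocks as $O^{(1)},\dots,O^{(J)}$, and put $G_l=\sum_{m=1}^Jl^{m-1}O^{(m)}$ for $l=1,\dots,JK^2$.
\item Let $\operatorname{gap}_l(P)$ be the least distance between two eigenvalues of $G_l$, counted with multiplicity. Choose the first $l$ that maximizes it. Let the columns of $\widetilde M$ be the eigenvectors of $G_l$, scaled to sum to one and sorted by decreasing first entry.
\item Put $\widetilde d(a\mid x_S)=(\widetilde M_S^{-1}O_a\widetilde M_S)(x_S,x_S)$ and $\widetilde\kappa(\cdot\mid x_S)=\widetilde M^{-1}\widetilde d(\cdot\mid x_S)$. The log odds of $\kappa_\theta$ are linear in $\theta$, and this linear map is injective by Assumption~\ref{a:min}. Obtain $\widetilde\theta$ by least squares from the log odds of $\widetilde\kappa$.
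\end{enumerate}
Set $\Psi(P)=(\widetilde\theta,\widetilde M)$. If a step is undefined over the reals, return a fixed point of $\Omega$.

\begin{lemma}[Stable identification]\label{lem:id}
Under Assumption~\ref{a:min}, there are $\delta,c,C>0$ such that, for every $(\omega,P)\in\mathcal{P}_0$ and every signed vector $P'$:
\begin{enumerate}
\item[(i)] if $\|P'-P\|_1\le\delta$, then $\|\Psi(P')-\omega\|\le C\|P'-P\|_1$;
\item[(ii)] if $\omega'\in\Omega$ and $P'\g^\circ(\omega')=0$, then $\|P'-P\|_1\ge c\min(\|\omega'-\omega\|,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: exact recovery.} Let $\omega=(\theta,M)$ be any point of $\Omega$, and let $P$ be any signed vector with $P\g^\circ(\omega)=0$. Put $\nu=M_B^{-1}P$. By \eqref{eq:psi} and \eqref{eq:g0}, the ratio $\nu(x_B)/\kappa_\theta(x_0\mid x_S)$ does not depend on $x_0$. Call it $\Pi(x_S,x_R)$. Let $D_a$ be the diagonal matrix with entries $\sum_vM(a,v)\kappa_\theta(v\mid x_S)$. Then $\sum_aD_a=I$, and
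\begin{equation}\label{eq:factor}
P^{[a]}=M_SD_a\Pi M_R^\top,\qquad P^\bullet=M_S\Pi M_R^\top.
\end{equation}
Suppose that $P^\bullet$ has full row rank. Then $O_a=M_SD_aM_S^{-1}$. Let $D_{a,v}$ be the part of $D_a$ with $x_s=v$, and let $\mathbf{e}_v$ be the $v$th unit vector. With the coordinate $s$ placed first,
\begin{equation}\label{eq:blocks}
O_a=\sum_{v\in[K]}\big(M\mathbf{e}_v\mathbf{e}_v^\top M^{-1}\big)\otimes\big(M_{S'}D_{a,v}M_{S'}^{-1}\big).
\end{equation}
Every block $O^{(m)}$, and hence every $G_l$, is therefore diagonalized by $M$. If the index $l$ used in the third step has $\operatorname{gap}_l(P)>0$, that step returns $M$. The fourth step then returns $\kappa_\theta$ and $\theta$.

\emph{Step 2: nondegeneracy on $\mathcal{P}_0$.} Let $(\omega,P)\in\mathcal{P}_0$. Then $P\g^\circ(\omega)=0$, and $\Pi(x_S,x_R)=\sum_{x_0}\gamma_\theta(x_{\bar S}\mid x_R)\mu_R(x_R)$. Lemma~\ref{lem:uc} and positivity of $\mu_R$ show that $\Pi$ has full row rank. By \eqref{eq:factor}, so does $P^\bullet$.

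By \eqref{eq:blocks}, the $v$th eigenvalue of $G_l$ is a polynomial in $l$ of degree less than $J$. Its coefficients are the entries of the matrices $M_{S'}D_{a,v}M_{S'}^{-1}$, $a\in[K]$. If the polynomials for $v\ne v'$ were equal, then $D_{a,v}=D_{a,v'}$ for all $a$. Since $M$ is invertible, two columns of the matrix in Assumption~\ref{a:int} would be equal, which is impossible. Thus at most $(J-1)\binom K2<JK^2$ values of $l$ produce a repeated eigenvalue, and $\max_l\operatorname{gap}_l(P)>0$.

\emph{Step 3: uniformity.} The matrices $G_l$ are smooth, and their gaps continuous, on the open set where $P^\bullet$ has full row rank. By compactness, $\max_l\operatorname{gap}_l\ge3\epsilon$ on $\mathcal{P}_0$ for some $\epsilon>0$. Choose $\delta$ so that every $P'$ within $\delta$ of such a $P$ lies in this open set, and each of its gaps differs from that of $P$ by at most $\epsilon$. The index $l$ selected at $P'$ then satisfies $\operatorname{gap}_l(P')\ge2\epsilon$ and $\operatorname{gap}_l(P)\ge\epsilon$.

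For each $l$, the pairs in $\mathcal{P}_0$ with $\operatorname{gap}_l(P)\ge\epsilon$ form a compact set. On this set $G_l$ has simple real eigenvalues, its eigenvectors have nonzero sums, their scaled first entries are distinct, and $\widetilde\kappa$ is positive. The procedure run with this fixed $l$ is therefore smooth on a neighborhood of the set, and by Step 1 it returns $\omega$ at $P$. There are finitely many $l$, so decreasing $\delta$ gives (i).

For (ii), there is nothing to prove if $\|P'-P\|_1>\delta$. Otherwise $(P')^\bullet$ has full row rank and the selected gap is positive. Step 1 applied to $(\omega',P')$ gives $\Psi(P')=\omega'$, and (i) completes the proof.
\end{proof}

\subsection{Rate of the Closed-Form Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\widetilde\omega_n=\Psi(\W\widehat P)$. By Lemmas~\ref{lem:tiles}(ii) and~\ref{lem:id}(i), we have $\|\widetilde\omega_n-\omega^*\|\le C\zeta_n/\sqrt n$ whenever $\zeta_n\le\delta\sqrt n$. Lemma~\ref{lem:tiles}(iii) gives the first claim.

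For $v\in[K]$, let $u^v\in[K]^S$ equal $v$ at $s$ and $1$ elsewhere. Define
\[
H_v(y;M)=\frac1n\sum_{i=1}^n\one\{y_{o_i}\le y\}\prod_{j\in S}M^{-1}(u^v_j,z_{o_i+j}),\qquad y\in(-\infty,\infty].
\]
Conditioning first on all the labels gives
\[
\E\{H_v(y;M^*)\mid\F\}=\bar m_v\sum_a\kappa_{\theta^*}(a\mid u^v)F_a(y),\qquad
\bar m_v=\frac1n\sum_i\Prob(x_{o_i+S}=u^v\mid\F)\ge c_0.
\]
Let $\zeta_n'$ be $\sqrt n$ times the supremum over $v$ and $y$ of the absolute deviation of $H_v(y;M^*)$ from this mean. The summands are bounded and conditionally independent. After symmetrization, and after sorting the $y_{o_i}$, the supremum over $y$ is bounded by a maximum of partial sums with independent signs. Doob's inequality gives $\E(\zeta_n'\mid\F)\le C$. The bounded differences inequality then gives $\Prob(\zeta_n'>t)\le Ce^{-ct^2}$.

Write $\widetilde\omega_n=(\widetilde\theta,\widetilde M)$. Define $\widetilde F_a(y)$ by solving
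\[
\sum_a\kappa_{\widetilde\theta}(a\mid u^v)\widetilde F_a(y)=\frac{H_v(y;\widetilde M)}{H_v(\infty;\widetilde M)},\qquad v\in[K],
\]
and truncating to $[0,1]$. Use the value zero if the solution is undefined. At $\theta^*$ the coefficient matrix is invertible by Assumption~\ref{a:int}, uniformly on $\Omega_0$. Near $M^*$, the function $H_v(y;M)$ is Lipschitz in $M$, uniformly in $y$ and the data. Hence
\[
\max_a\sup_y|\widetilde F_a(y)-F_a(y)|\le C(\zeta_n+\zeta_n')/\sqrt n
\]
whenever the right side is below a small constant. The two tail bounds complete the proof.
\end{proof}

\subsection{Proof of the Bernstein--von Mises Theorem}

We first bound $\Sigma_n$. Let $P=\W\bar P$. For $\omega$ near $\omega^*$, let $P'$ be the orthogonal projection of $P$ onto $\{P':P'\g^\circ(\omega)=0\}$. The components of $\g^\circ(\cdot,\omega)$ are linearly independent, uniformly near $\Omega_0$, so $\|P'-P\|_1\le C\|P\g^\circ(\omega)\|$. Lemma~\ref{lem:id}(ii) gives $\|\bar P\g(\omega)\|\ge c\|\omega-\omega^*\|$. Letting $\omega\to\omega^*$ along a line yields $\|\Gamma_nh\|\ge c\|h\|$ for all $h$. Since $\Gamma_n$ is bounded, Lemma~\ref{lem:tiles}(iv) shows that $cI\preceq\Sigma_n\preceq CI$.

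Define
\[
\ell_n(h)=\log\{n^nL(\omega^*+h/\sqrt n)\},\qquad
\xi_n=\sqrt n\,\widehat P\g(\omega^*),\qquad
h_n=-\Sigma_n\Gamma_n^\top\Delta_n^{-1}\xi_n,
\]
with $L=0$ outside $\Omega$. Since $\bar P\g(\omega^*)=0$, we have $\|\xi_n\|+\|h_n\|\le C\zeta_n$.

\begin{lemma}\label{lem:local}
For each fixed $H<\infty$, uniformly over $\|h\|\le H$ and samples with $\zeta_n\le H$,
\[
\ell_n(h)=-\tfrac12(\xi_n+\Gamma_nh)^\top\Delta_n^{-1}(\xi_n+\Gamma_nh)+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\omega=\omega^*+h/\sqrt n$ and $\bar\g=\widehat P\g(\omega)$. The function $\g$ and its first two derivatives are bounded near $\Omega_0$. Therefore
\[
\sqrt n\,\bar\g=\xi_n+\Gamma_nh+O(n^{-1/2}),\qquad
\widehat P\{\g(\omega)\g(\omega)^\top\}=\Delta_n+O(n^{-1/2}).
\]
The convex function $\lambda\mapsto\widehat Pe^{\lambda^\top\g(\omega)}$ has gradient $\bar\g=O(n^{-1/2})$ at zero. For large $n$ its Hessian is at least $cI$ on the unit ball. It thus has a unique minimizer $\widehat\lambda=O(n^{-1/2})$, and the first-order condition gives $\widehat\lambda=-\Delta_n^{-1}\bar\g+O(n^{-1})$.

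The tilted weights are positive and give the vectors $\g(\mathbf{z}_i,\omega)$ mean zero. These vectors span $\R^k$, so the origin is interior to their convex hull. Consequently
\[
\ell_n(h)=n\big\{\widehat\lambda^\top\bar\g-\log\widehat Pe^{\widehat\lambda^\top\g(\omega)}\big\}
=-\tfrac n2\widehat\lambda^\top\Delta_n\widehat\lambda+O(n^{-1/2}).
\]
Substituting the expansions of $\widehat\lambda$ and $\bar\g$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:global}
For every $h\in\R^p$ and every sample,
\[
\ell_n(h)\le-\tfrac12\big\{c\min(\|h\|,\sqrt n)-\zeta_n\big\}_+^2.
\]
\end{lemma}

\begin{proof}
Let $\omega=\omega^*+h/\sqrt n$. We may suppose that $L(\omega)>0$. Let $\widehat P_\omega$ be the distribution that puts weight $w_i(\omega)$ on $\mathbf{z}_i$. Equal patterns receive equal weights, so Pinsker's inequality gives
\[
\ell_n(h)=-n\,\mathrm{KL}(\widehat P\,\|\,\widehat P_\omega)\le-\tfrac n2\|\widehat P-\widehat P_\omega\|_1^2.
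\]
Since $(\W\widehat P_\omega)\g^\circ(\omega)=0$, Lemma~\ref{lem:id}(ii) yields
\[
\|\widehat P_\omega-\bar P\|_1\ge\|\W\widehat P_\omega-\W\bar P\|_1\ge c\min(\|h\|/\sqrt n,1).
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
Put $a_n=\xi_n^\top\Delta_n^{-1}\xi_n-h_n^\top\Sigma_n^{-1}h_n$, and define
\[
k_n(h)=\pi(\omega^*+h/\sqrt n)\,e^{\ell_n(h)+a_n/2},\qquad
k_n^0(h)=\pi(\omega^*)\,e^{-(h-h_n)^\top\Sigma_n^{-1}(h-h_n)/2}.
\]
The posterior density of $h=\sqrt n(\omega-\omega^*)$ is proportional to $k_n$. Fix $H$ and consider samples with $\zeta_n\le H$, on which $a_n$ and $h_n$ are bounded. Constants in this paragraph may depend on $H$ and the prior. Choose $\delta_0\in(0,1]$ so that the closed $\delta_0$-neighborhood of $\Omega_0$ lies in $\Omega$. The prior density is bounded and uniformly continuous there. We have three bounds.
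\begin{itemize}
\item On bounded sets of $h$, Lemma~\ref{lem:local} and completion of the square show that $k_n-k_n^0\to0$ uniformly.
\item For $\|h\|\le\delta_0\sqrt n$, Lemma~\ref{lem:global} gives $k_n(h)\le Ce^{-c\|h\|^2}$. The function $k_n^0$ obeys such a bound for all $h$.
\item The integral of $k_n$ over $\|h\|>\delta_0\sqrt n$ is at most $Cn^{p/2}e^{-cn}$, by Lemma~\ref{lem:global} and because the prior has mass one.
\end{itemize}
Hence $\int|k_n-k_n^0|\to0$ uniformly over these samples, while $\int k_n^0$ is bounded below.

Letting $H\to\infty$ and using Lemma~\ref{lem:tiles}(iii), the total variation distance between the posterior of $h$ and $\mathcal{N}(h_n,\Sigma_n)$ tends to zero in probability. The eigenvalue bounds on $\Sigma_n$ then give, for the coordinatewise median,
\[
\sqrt n(\widehat\omega_n-\omega^*)=h_n+o_p(1).
\]
This proves (a).

Given $\F$, the vector $\xi_n$ is $n^{-1/2}$ times a sum of independent bounded vectors, each with mean zero. Its conditional covariance is exactly $\Delta_n$. The matrices $\Gamma_n$ and $\Delta_n$ are $\F$-measurable. Thus $\Sigma_n^{-1/2}h_n$ is a normalized sum of the same kind, with conditional covariance $I_p$. The Lindeberg theorem applies along every sequence of values of the conditioning labels. The convergence to $\mathcal{N}(0,I_p)$ is therefore uniform in those labels, and (b) follows.

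For (c), let $\dot\chi=\nabla\chi(\omega^*)$. The Gaussian approximation and uniform differentiability of $\chi$ near $\Omega_0$ give
\[
\pi\{\chi(\omega)\le\chi(\omega^*)\mid\mathbf{z}_{1:n}\}
=\Phi\left(-\frac{\dot\chi^\top h_n}{(\dot\chi^\top\Sigma_n\dot\chi)^{1/2}}\right)+o_p(1),
\]
where $\Phi$ is the standard normal distribution function. The same holds with strict inequality. By the conditional Lindeberg argument, the argument of $\Phi$ converges in distribution to $\mathcal{N}(0,1)$. The posterior probability is therefore asymptotically uniform on $(0,1)$, which proves (c).
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
We use the standard testing argument; see \citet{ghosal2000}. By Scheff\'e's lemma the confusion matrix is continuous in $\phi$. The image of $\mathcal{H}$ in $\Omega$ is thus compact, and Theorem~\ref{thm:rate} holds uniformly on $\mathcal{H}$ with $n\ge cN$. The distance $\|\theta-\theta'\|+\max_a\|F_{a,\phi}-F_{a,\phi'}\|_\infty$ is at least $c_1\|\eta-\eta'\|$ for some $c_1>0$.

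Let $r=C_1(\log N/N)^{1/2}$. Let $E$ be the event that $(\widetilde\theta,\widetilde F_1,\dots,\widetilde F_K)$ is within $c_1r/4$ of its true value in this distance. Theorem~\ref{thm:rate} gives
\[
\Prob_{\eta^*}(E^c)+\sup_{\|\eta-\eta^*\|\ge r}\Prob_\eta(E)\le CN^{-cC_1^2}.
\]
Write $p_\eta$ for the likelihood of the whole image. Take an $N^{-2}$-net of $\{\eta\in\mathcal{H}:\|\eta-\eta^*\|\ge r\}$, consisting of at most $CN^{2p_1}$ points of that set. Then
\[
\E_{\eta^*}\Big(\one_E\sum_{\eta\text{ in the net}}\frac{p_\eta}{p_{\eta^*}}\Big)\le CN^{2p_1-cC_1^2}.
\]
Comparing the sums over labels term by term shows that
\[
|\log p_\eta-\log p_{\eta'}|\le\Big\{CN+\sum_jV(y_j)\Big\}\|\eta-\eta'\|.
\]
By Markov's inequality, the factor in braces is at most $N^2$ with probability tending to one. For $C_1$ large, another application of Markov's inequality therefore gives
\[
\sup_{\|\eta-\eta^*\|\ge r}\frac{p_\eta}{p_{\eta^*}}\le N^{-2p_1-1}
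\]
with probability tending to one. This locates every maximizer of the likelihood. On the same event, the likelihood ratio is at least $e^{-1}$ on the ball of radius $N^{-2}$ about $\eta^*$, which has prior mass at least $cN^{-2p_1}$. The posterior mass at distance $r$ or more is thus at most $C/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:potts}]
Put $v_l=(F_1(E_l),\dots,F_K(E_l))^\top$. These vectors span $\R^K$. Otherwise a nontrivial combination of the $F_a$ would vanish on a generating algebra, and hence everywhere. With $1_K$ the vector of ones, the confusion matrix is
\[
M=\sum_{l\ge1}2^{-l}\big\{r_lv_l^\top+r_l'(1_K-v_l)^\top\big\}.
\]
Choose $K$ indices whose $v_l$ are linearly independent, and condition on all the random vectors except the corresponding $r_l$. The first $K-1$ rows of $M$ are an invertible affine function of the first $K-1$ coordinates of these $K$ vectors. They therefore have a joint density.

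The determinant of $M$ equals that of the matrix formed by these rows and $1_K^\top$, which is a nonzero polynomial in the rows. Almost surely, then, $M$ is invertible and its first row has distinct entries. Its entries are also almost surely positive. Renaming the classes puts $M$ in $\mathcal{M}$. The Potts family is closed under renaming, which leaves $\beta$ unchanged, so Assumptions~\ref{a:min}--\ref{a:noise} hold.
\end{proof}

\end{document}
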